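\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sW}{\mathsf{W}}
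\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\title{A Sharp Isoperimetric Inequality and the Limit Laws\\
of the Height in the Isolation Random Forest Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Isolation Random Forest method scores a point by averaging its height in
independent random trees. We ask which probability laws this height can have as
the data set varies. For a point at a corner of a data set in $\R^d$, we prove a
sharp isoperimetric inequality between the probabilities of surviving $k$ and
$k+1$ splits. It yields the optimal bound $(2d-1)\mu-d^2$ for the variance of a
height with mean $\mu\ge d$. For arbitrary points the variance is at most
$27d\mu$. In every dimension $d\ge2$, the limit laws of the fluctuations at scale
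$\sqrt\mu$ are, up to a scale factor, exactly the centered Lipschitz images of a
Gaussian variable, whereas only Gaussian laws occur on the line. Finally, when the
dimension is unrestricted, the closure of the set of all height laws is shown to
be the class of discrete laws with increasing failure rate average.
\end{abstract}

\section{Introduction}

Isolation is one of the standard paradigms of anomaly detection. The Isolation
Random Forest method (IRF) of Liu, Ting and Zhou \cite{LTZ} splits the data
recursively by random axis-parallel hyperplanes, and regards a point as anomalous
when few splits are needed to separate it from the rest. Everything the method
reports about a point is therefore determined by the law of one random variable,
the height $\sH$ of the point in an isolation tree.

Morales, Ram\'irez and Ramos \cite{MRR} constructed the probability space on which
$\sH$ is defined. On the line they write heights as sums of ancestor indicators,
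estimate the variance and use it to choose the number of trees. In several
dimensions they study a point at a corner of the data, and they treat the variance
by assuming that it has the same order as for one-dimensional projections. In the
present work we address the question that lies behind this assumption:
\emph{which laws can $\sH$ have, and how does the answer depend on the dimension?}

Later analyses concentrate on the mean $\mu=\E(\sH)$. Pelletier \cite{Pel} derives
an expression for the score of an infinite forest and finds its large sample
limits. Zheng et al.\ \cite{Zheng} regard the ancestors of a point as a Markov
chain and compute $\mu$ on the line; they control the fluctuations by Hoeffding's
inequality, which uses only the range of $\sH$. Jain, Seth and Tomar \cite{JST}
determine, also on the line, the variance of the score caused by sampling the
data. For the related random split trees, Devroye \cite{Dev} proves that depths
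are asymptotically normal. We know of no earlier description of the possible laws
of $\sH$ in dimension two or more. Our answer has three parts.

\begin{enumerate}[(i)]
\item Let $\Gamma_k$ be a sum of $k$ independent variables, each of which is
standard exponential with probability $1/d$ and zero otherwise. For a corner of
any data set in $\R^d$, all $k\ge1$ and all $L\ge0$,
\[
\prob(\sH>k)\le\prob(\Gamma_k\le L)\quad\Longrightarrow\quad
\prob(\sH>k+1)\le\prob(\Gamma_{k+1}\le L).
\]
This is sharp for every $d$, $k$ and $L$ (\textsc{Theorem}~\ref{thm:iso}).

\item For arbitrary points in a fixed dimension $d\ge2$, the limits of
$(\sH-\mu)/\sqrt\mu$ are, up to a scale factor, exactly the centered laws
$\phi(\Z)$, with $\Z$ standard normal and $\phi$ nondecreasing and Lipschitz. For
corners with $\mu/d\to\infty$, the dimension being free to vary, the limits of
$(\sH-\mu)/\sqrt{(2d-1)\mu}$ are exactly those with Lipschitz constant at most one
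(\textsc{Corollary}~\ref{cor:class}).

\item With no restriction on $d$, a law is a limit of height laws if and only if
$\prob(\sH>k)^{1/k}$ is nonincreasing in $k$ (\textsc{Theorem}~\ref{thm:ifra}).
\end{enumerate}

The first two are the main results. The form of (i) is modeled on Lov\'asz's
version of the Kruskal--Katona theorem \cite{Lov}. For (ii) we prove that $\sH$
nearly satisfies Bobkov's functional isoperimetric inequality \cite{Bob}. We
follow the martingale proof of that inequality \cite{CHL,BM}; the new ingredient
is an estimate for the effect of a single split. The passage from such an estimate
to a variance bound is the argument of Aldous \cite{Ald}. In (iii), once the chain
of ancestors is shown to be monotone, necessity is an instance of a theorem of
Brown and Chaganty \cite{BC}, and sufficiency is an analogue for data sets of the
theorem of Birnbaum, Esary and Marshall \cite{BEM} on coherent systems.

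The rest of this section fixes the notation. \textsc{Section}~\ref{sec:general}
contains the monotone coupling, a construction of data sets, statement (iii) and
the general variance bound. \textsc{Section}~\ref{sec:corner} proves the sharp
inequality, and \textsc{Section}~\ref{sec:limits} classifies the limit laws.
\textsc{Section}~\ref{sec:1d} gives the comparison with the line, and
\textsc{Section}~\ref{sec:end} lists the conclusions.

\subsection{Preliminaries}

We write $[d]=\{1,\dots,d\}$ and $\mathbb N_0=\{0,1,\dots\}$. The cardinal of a
finite set is $\#E$, the Lebesgue measure of $J\subseteq\R$ is $|J|$, and
$|\bv|=v_1+\dots+v_d$ for $\bv\in\mathbb N_0^d$. The canonical basis of $\R^d$ is
$\mathbf e_1,\dots,\mathbf e_d$ and the coordinate projections are $\pi_j$. Vectors
are ordered coordinatewise. The variable $\Z$ is standard normal, $\Phi$ is its
distribution function, and $\Rightarrow$ denotes convergence in law.

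\begin{definition}[The iTree algorithm \cite{LTZ,MRR}]
Let $S\subseteq\R^d$ be finite. The root of an \textbf{isolation tree} is $S$, and
its leaves are the singletons. At any other node $A$, a direction $j$ is drawn
uniformly among those in which $A$ is not constant, and a split value $p$ is drawn
uniformly from
\[
J_j(A)=[\min\pi_j(A),\max\pi_j(A)].
\]
The children of $A$ are $\{\y\in A:\pi_j(\y)<p\}$ and $\{\y\in A:\pi_j(\y)\ge p\}$.
The \textbf{height} of a point is the number of splits between the root and its
leaf.
\end{definition}

As in \cite{MRR}, the data are fixed and the trees are fully grown on all of them.

\section{The General Setting}\label{sec:general}

This section collects the facts that hold for a point in any position. After a
translation, the point under study is the origin. The following hypothesis is in
force throughout; it is weaker than the absence of repeated coordinates assumed in
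\cite{MRR}.

\begin{hypothesis}\label{hyp:gen}
The finite set $S\subseteq\R^d$ contains $\zero$ and at least one other point, and
no other point of $S$ has a zero coordinate.
\end{hypothesis}

Let $\cA$ be the family of subsets of $S$ that contain $\zero$. At a node $A\in\cA$
other than $\{\zero\}$ all $d$ directions are available. Let $A^{j,p}$ be the child
containing $\zero$ after the split $(j,p)$, and let $A'$ be this child for a random
split, with $\{\zero\}'=\{\zero\}$. The ancestors of the origin form a Markov chain
$(\sA_t)_{t\ge0}$ with transitions $A\to A'$. Let $\sH(A)$ be the time it takes to
reach $\{\zero\}$ from $A$, and put
\[
h(A)=\E\,\sH(A),\qquad F_k(A)=\prob(\sH(A)>k),\qquad \sH=\sH(S),\qquad \mu=h(S).
\]
For $g:\cA\to\R$ we write $\cL g(A)=g(A)-\E g(A')$, so that $\cL h(A)=1$ for
$A\ne\{\zero\}$. We call $g$ \textbf{monotone} if $g(B)\le g(A)$ whenever
$B\subseteq A$. The origin is a \textbf{corner} of $S$ if the other points lie in
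a single orthant; after reflections we take it to be $(0,\infty)^d$.

Deleting a point from an iTree does not in general produce an iTree of the
remaining data, in contrast with the random cut trees of \cite{GMRS}. Nevertheless,
the following comparison holds.

\begin{lemma}\label{lem:couple}
There is a random map $f:\cA\to\cA$ such that $f(A)$ has the law of $A'$,
$f(A)\subseteq A$, and $f(B)\subseteq f(A)$ whenever $B\subseteq A$. Consequently,
for $B\subseteq A$ the heights can be coupled so that $\sH(B)\le\sH(A)$. In
particular $h$ and $F_k$ are monotone.
\end{lemma}

\begin{proof}
Draw $j$ uniformly from $[d]$, and then independent uniform points $p_1,p_2,\dots$
of $J_j(S)$. For $A\ne\{\zero\}$ put $f(A)=A^{j,p}$, where $p$ is the first of these
points in $J_j(A)$, and put $f(\{\zero\})=\{\zero\}$. Then $f(A)$ has the required
law. Let $\{\zero\}\ne B\subseteq A$. If $p\in J_j(B)$, it is also the first point
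in that interval, so $f(B)=B^{j,p}\subseteq A^{j,p}$. Otherwise all of $B$ lies on
the same side of the split as $\zero$, so $f(B)\subseteq B\subseteq A^{j,p}$.
Iterating independent copies of $f$ couples the heights.
\end{proof}

Our extremal examples all come from the next construction. A set
$\Lambda\subseteq\mathbb N_0^d$ is a \textbf{lower set} if $\bv\in\Lambda$,
$\bw\in\mathbb N_0^d$ and $\bw\le\bv$ imply $\bw\in\Lambda$.

\begin{lemma}\label{lem:walk}
Let $\Lambda$ be a finite nonempty lower set, let
$\theta_1,\dots,\theta_d\in(0,1)$, and let
\[
S=\{\zero\}\cup\{\y_{\bv}:\bv\in\Lambda\},\qquad
\y_{\bv}=(\theta_1^{v_1},\dots,\theta_d^{v_d}).
\]
Let $(\sW_k)$ be the random walk from $\zero$ whose steps equal $i\,\mathbf e_j$
with probability $d^{-1}(1-\theta_j)\theta_j^{\,i-1}$, for $i\ge1$ and $j\in[d]$.
Then the origin is a corner of $S$, and $\prob(\sH>k)=\prob(\sW_k\in\Lambda)$ for
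all $k$.
\end{lemma}

\begin{proof}
Put $A_{\bw}=\{\zero\}\cup\{\y_{\bv}:\bv\in\Lambda,\ \bv\ge\bw\}$. Since $\Lambda$
is a lower set, $A_{\bw}\ne\{\zero\}$ if and only if $\bw\in\Lambda$. In that case
$J_j(A_{\bw})=[0,\theta_j^{w_j}]$. A split value in
$(\theta_j^{w_j+i},\theta_j^{w_j+i-1}]$ has probability
$(1-\theta_j)\theta_j^{\,i-1}$ and leads to $A_{\bw+i\mathbf e_j}$. Hence
$(A_{\sW_k})$ is the chain of ancestors.
\end{proof}

\begin{remark}
These sets may have repeated coordinates, but this is inessential. The probability
of a transition $A\to B$ in direction $j$ is the length of the gap separating
$\pi_j(B)$ from $\pi_j(A\setminus B)$, or zero if there is no such gap, divided by
$d\,|J_j(A)|$. Under \textsc{Hypothesis}~\ref{hyp:gen} it is a continuous function
of the data. As $\sH<\#S$, ties can be removed with an arbitrarily small change in
the law, the mean and the variance of $\sH$.
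\end{remark}

\begin{theorem}[The height laws in unrestricted dimension]\label{thm:ifra}
A probability law $\nu$ on $\{1,2,\dots\}$ is a limit of laws of heights, in data
sets of arbitrary dimensions, if and only if the sequence
$\rho_k=\nu((k,\infty))^{1/k}$, $k\ge1$, is nonincreasing.
\end{theorem}

\begin{proof}
We use the Loomis--Whitney inequality for product probability measures \cite{Fin}:
if $E\subseteq\Omega^{k+1}$ and $E^{(i)}\subseteq\Omega^k$ is its projection
forgetting the $i$-th coordinate, then
$\prob(E)^k\le\prod_{i=1}^{k+1}\prob(E^{(i)})$. Let $\Omega$ be the finite set of
values of the map $f$ of \textsc{Lemma}~\ref{lem:couple}, with the law of $f$, and
let
\[
E_k=\{(f_1,\dots,f_k):f_k\circ\dots\circ f_1(S)\ne\{\zero\}\}.
\]
Omitting a map from a composition can only enlarge the result, so
$E_{k+1}^{(i)}\subseteq E_k$. Thus $F_{k+1}(S)^k\le F_k(S)^{k+1}$, and this
inequality passes to limits.

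Conversely, suppose that $(\rho_k)$ is nonincreasing. Fix $n$ and $d$, and put
$m_0=0$ and $m_k=\lceil d(1-\rho_k)\rceil$. Since $(m_k)$ is nondecreasing,
\[
\Lambda=\{\bv:\ |\bv|<n\ \text{ and }\ v_j=0\text{ for all }j\le m_{|\bv|}\}
\]
is a finite lower set containing $\zero$. Apply \textsc{Lemma}~\ref{lem:walk} and
let all $\theta_j\to0$, so that the steps have unit length in the limit. Then
$\prob(\sH>k)$ tends to $(1-m_k/d)^k$ for $k<n$, and it vanishes for $k\ge n$.
Letting $d\to\infty$ and then $n\to\infty$ gives $\nu$.
\end{proof}

These are the discrete laws with increasing failure rate average (IFRA). One
consequence concerns trees stopped at a height limit $n$, which reveal only
$F_0(S),\dots,F_n(S)$.

\begin{corollary}\label{cor:limit}
If $n\ge1$ and $\rho=F_n(S)^{1/n}<1$, then
\[
0\le\mu-\sum_{k=0}^nF_k(S)\le\frac{\rho^{n+1}}{1-\rho}.
\]
Each bound is attained by a limit of height laws with the same values
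$F_0,\dots,F_n$.
\end{corollary}

\begin{proof}
We have $\mu=\sum_{k\ge0}F_k(S)$, and $0\le F_k(S)\le\rho^k$ for $k>n$. Both
extreme continuations satisfy the condition of \textsc{Theorem}~\ref{thm:ifra}.
\end{proof}

\subsection{The Effect of One Split and the Variance}

The dimension enters through the following estimate. The idea is that a split which
lowers a monotone function by a large amount must be very unlikely, because it
remains available to the descendants and becomes more likely as they shrink.

\begin{lemma}\label{lem:step}
Let $A\ne\{\zero\}$ and $\ell>0$. Let $g$ be monotone, with $\cL g(B)\le\ell$ for all
$B\in\cA$ contained in $A$. Then $\sD=g(A)-g(A')$ satisfies
\[
\E(\sD^2)\le27\,d\,\ell^2,\qquad \E(\sD^3)\le231\,d^2\ell^3.
\]
\end{lemma}

\begin{proof}
Fix $r>0$ with $\prob(\sD>r)>0$. Call $B\subseteq A$ \emph{high} if
$g(B)\ge g(A)-r$; then $\{\zero\}$ is not high. Let $K_j$ be the set of
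$p\in J_j(A)$ for which $A^{j,p}$ is not high. If $B$ is high and $p\in K_j$, then
$p\in J_j(B)$, since otherwise $B\subseteq A^{j,p}$. Moreover
$B^{j,p}\subseteq A^{j,p}$ is not high. For high $B$ define
\[
r_j(B)=\frac{|K_j|}{|J_j(B)|},\qquad R(B)=\sum_{j=1}^dr_j(B),\qquad
V(B)=\log\Big(1+\frac1{2R(B)}\Big),
\]
and put $V(B)=0$ otherwise. Note that $R(B)\ge R(A)=d\,\prob(\sD>r)$.

We claim that $\cL V(B)\ge1/(4d)$ for high $B$. Write $R=R(B)$ and $r_j=r_j(B)$.
Consider a split in direction $j$, and let $z$ be the relative length of the
shorter of the two pieces of $J_j(B)$, so that $\E z=1/4$. If $B'$ is high, then
$R(B')\ge R+r_jz/(1-z)$. Using $\log x\ge1-1/x$ and $r_j\le R$, we get
\[
V(B)-V(B')\ge\frac{1-R/R(B')}{2R+1}
\ge\frac1{2R+1}\cdot\frac{r_jz}{R(1-z)+r_jz}
\ge\frac1{2R+1}\cdot\frac{r_jz}{R}.
\]
If $B'$ is not high, which has probability at least $r_j$ given $j$, then
\[
V(B)-V(B')=V(B)\ge\frac1{2R+1}\ge\frac1{2R+1}\Big(\frac{r_jz}R+\frac12\Big).
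\]
Averaging proves the claim:
\[
\cL V(B)\ge\frac1{d(2R+1)}\sum_{j=1}^d\Big(\frac{r_j}{4R}+\frac{r_j}2\Big)=\frac1{4d}.
\]

Start the chain at $A$, and let $\tau$ be the first time it is not high. This time
is bounded. Optional stopping gives $\E\tau\le4dV(A)$ and
$r\le g(A)-\E g(\sA_\tau)\le\ell\,\E\tau$. Therefore
\[
\prob(\sD>r)\le\frac1{2d\,(e^{r/(4d\ell)}-1)}\qquad\text{for all }r>0.
\]
Integration against $mr^{m-1}dr$ yields $\E(\sD^m)\le m!\,\zeta(m)(4d\ell)^m/(2d)$
for $m\ge2$. Finally, $16\zeta(2)<27$ and $192\zeta(3)<231$.
\end{proof}

\begin{corollary}\label{cor:var}
For every data set in $\R^d$, $\Var(\sH)\le27\,d\,\mu$.
\end{corollary}

\begin{proof}
As in \cite{Ald}, consider the martingale $h(\sA_t)+\min\{t,\sH\}$, which starts at
$\mu$ and ends at $\sH$. By \textsc{Lemma}~\ref{lem:step} with $g=h$ and $\ell=1$,
its increment after time $t$ has conditional variance at most
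$27d\,\mathbf 1_{\{\sH>t\}}$. Take expectations and sum over $t$.
\end{proof}

\section{The Corner Setting}\label{sec:corner}

For corners, the configuration studied in \cite[Section 2.1]{MRR}, the extremal
law can be found exactly. It arises when one direction is useful, the data are
dense along it, and splits in the other directions achieve nothing.

\begin{definition}
Let $q=1-1/d$. Let $\Gamma_k=\xi_1+\dots+\xi_k$, where the $\xi_i$ are independent,
equal to zero with probability $q$ and standard exponential otherwise. With an
independent standard exponential variable $\mathsf E$, put
\[
G_k(L)=\prob(\Gamma_k\le L),\qquad U_k(L)=\prob(\Gamma_k+\mathsf E\le L),\qquad
\sT_L=\min\{k:\Gamma_k>L\}.
\]
For $k\ge1$, the function $G_k$ increases continuously and strictly on $[0,\infty)$
from $q^k$ to $1$. Define the continuous nondecreasing map $\Theta_k:[0,1]\to[0,1]$ by
\[
\Theta_k(a)=qa\ \text{ for }a\le q^k,\qquad
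\Theta_k(G_k(L))=G_{k+1}(L)\ \text{ for }L\ge0,\qquad \Theta_k(1)=1.
\]
\end{definition}

Conditioning on the last summand, and differentiating
$U_k(L)=e^{-L}\int_0^Le^yG_k(y)\,dy$, we obtain for $k\ge0$ and $L>0$
\begin{equation}\label{eq:GU}
G_{k+1}=qG_k+(1-q)U_k,\qquad U_k'=G_k-U_k>0.
\end{equation}
In particular $U_k$ maps $[0,\infty)$ bijectively onto $[0,1)$.

\begin{lemma}\label{lem:line}
Fix $k\ge0$. For $L>0$ let $\lambda_L$ be the affine function with
\[
\lambda_L(U_k(L))=U_{k+1}(L),\qquad \lambda_L(G_k(L))=G_{k+1}(L).
\]
\begin{enumerate}[(i)]
\item The slope of $\lambda_L$ is $U_{k+1}'(L)/U_k'(L)$, and it is at least $q$.
\item If $k\ge1$, then $\Theta_k\le\lambda_L$ on $[U_k(L),G_k(L)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The formula follows from \eqref{eq:GU}. The bound holds because $U_{k+1}-qU_k$
is $1-q$ times a distribution function.

(ii) We first show that $\Theta_k$ is convex, that is, that $G_{k+1}'/G_k'$ is
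nondecreasing and at least $q$ on $(0,\infty)$. For $d=1$ this ratio is $L/k$. For
$d\ge2$,
\[
G_k'(L)=e^{-L}\sum_{i=1}^kc_{k,i}L^{i-1},\qquad
c_{k,i}=\binom ki\frac{(1-q)^iq^{k-i}}{(i-1)!}.
\]
The numbers $c_{k+1,i}/c_{k,i}=q(k+1)/(k+1-i)$, $i\in[k]$, exceed $q$ and increase
with $i$. Their average with weights proportional to $c_{k,i}L^{i-1}$ is therefore
at least $q$ and nondecreasing in $L$. The ratio $G_{k+1}'/G_k'$ is this average
plus the positive increasing function $c_{k+1,k+1}L^k/\sum_ic_{k,i}L^{i-1}$.

By convexity it suffices to check the two endpoints. At $G_k(L)$ there is equality.
The identity $\Theta_k\circ G_k=G_{k+1}$ also holds at negative arguments, so
Jensen's inequality gives
\[
\Theta_k(U_k(L))=\Theta_k\big(\E\,G_k(L-\mathsf E)\big)
\le\E\,G_{k+1}(L-\mathsf E)=U_{k+1}(L).\qedhere
\]
\end{proof}

\begin{theorem}[The sharp isoperimetric inequality]\label{thm:iso}
Let the origin be a corner of $S\subseteq\R^d$. Then
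$\prob(\sH>k+1)\le\Theta_k(\prob(\sH>k))$ for all $k\ge1$. In particular, for
$L\ge0$,
\begin{equation}\label{eq:cross}
\prob(\sH>k)\le G_k(L)\quad\Longrightarrow\quad
\prob(\sH>n)\le G_n(L)\ \text{ for all }n\ge k.
\end{equation}
For every $L\ge0$ there is a sequence of such sets in $\R^d$ along which
$\prob(\sH>k)\to G_k(L)$ for all $k$.
\end{theorem}

\begin{proof}
We show by induction on $k\ge0$ that $F_{k+2}\le\Theta_{k+1}(F_{k+1})$ on $\cA$.
Thus for $k\ge1$ we may use $F_{k+1}\le\Theta_k(F_k)$, while for $k=0$ nothing is
assumed.

Fix $A\in\cA$ and put $m=F_{k+1}(A)$. The case $m=1$ is trivial. If $m\le q^{k+1}$,
then \textsc{Theorem}~\ref{thm:ifra} gives $F_{k+2}(A)\le m^{1+1/(k+1)}\le qm$, as
required. We may therefore write $m=G_{k+1}(L_*)$ with $L_*>0$. Define $\Upsilon$ on
$[0,1]$ by
\[
\Upsilon(U_k(L))=U_{k+1}(L)\ \text{ for }0\le L\le L_*,\qquad
\Upsilon=\lambda_{L_*}\ \text{ on }[U_k(L_*),1].
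\]
By \textsc{Lemma}~\ref{lem:line}(i), $\Upsilon$ is continuous, nondecreasing and of
class $C^1$ on $(0,1]$. Its tangent at $U_k(L)$ is $\lambda_L$ for $0<L\le L_*$, and
$\Upsilon(0)=0$.

\medskip\noindent\emph{Step 1: constraints in one direction.}
Fix $j$ and write $J_j(A)=[0,y]$. For $s\in(0,1]$ put
\[
B_s=A^{j,sy},\qquad a(s)=F_k(B_s),\qquad b(s)=F_{k+1}(B_s),\qquad
\bar a(s)=\frac1s\int_0^sa.
\]
By \textsc{Lemma}~\ref{lem:couple}, $a$ and $b$ are nondecreasing step functions.
They vanish near $0$, and $b\le a$. Hence $\bar a$ is nondecreasing and
$\bar a\le a$. We claim that
\begin{equation}\label{eq:constraints}
b(s)\le m,\qquad b(s)\le q\,a(s)+(1-q)\,\bar a(s).
\end{equation}
The first inequality is monotonicity. For the second we may assume
$B_s\ne\{\zero\}$, and we use $b(s)=\E F_k(B_s')$. After a split in a direction other
than $j$ we have $F_k(B_s')\le a(s)$. In direction $j$ we have $J_j(B_s)=[0,s'y]$ for
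some $s'\le s$, and the split value $uy$, with $u\le s'$, turns $B_s$ into $B_u$. The
conditional mean of $F_k(B_s')$ is then $\bar a(s')\le\bar a(s)$. This proves
\eqref{eq:constraints}.

\medskip\noindent\emph{Step 2: integration along that direction.}
Put $\alpha_j=\int_0^1a$ and $\beta_j=\int_0^1b$. We claim that
\begin{equation}\label{eq:onedir}
\beta_j\le\Upsilon(\alpha_j).
\end{equation}
Let $s_0=\sup\{s:a(s)=0\}$. Then $b=0$ on $(0,s_0)$ and $\bar a(s_0)=0$. For $s>s_0$
define $L=L(s)\in(0,L_*]$ by $U_k(L)=\min\{\bar a(s),U_k(L_*)\}$. Except at the
finitely many jumps of $a$,
\[
\frac{d}{ds}\big[s\,\Upsilon(\bar a(s))\big]
=\Upsilon(\bar a)+\Upsilon'(\bar a)(a-\bar a)=\lambda_L(a(s)).
\]
Hence \eqref{eq:onedir} follows by integration over $(s_0,1)$, provided that
$b(s)\le\lambda_L(a(s))$. There are three cases.
\begin{enumerate}[a.]
\item Suppose $a(s)<G_k(L)$. Then $k\ge1$, because for $k=0$ we have $a(s)=1$ on
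$(s_0,1]$. Also $a(s)\ge\bar a(s)\ge U_k(L)$. The induction hypothesis and
\textsc{Lemma}~\ref{lem:line}(ii) give $b(s)\le\Theta_k(a(s))\le\lambda_L(a(s))$.

\item Suppose $a(s)\ge G_k(L)$ and $L<L_*$. Then $\bar a(s)=U_k(L)$. By
\eqref{eq:constraints}, \eqref{eq:GU} and \textsc{Lemma}~\ref{lem:line}(i),
\[
b(s)\le G_{k+1}(L)+q\,\big(a(s)-G_k(L)\big)\le\lambda_L(a(s)).
\]

\item Suppose $a(s)\ge G_k(L)$ and $L=L_*$. Then
$b(s)\le m=\lambda_L(G_k(L))\le\lambda_L(a(s))$.
\end{enumerate}

\noindent\emph{Step 3: averaging over the directions.}
Conditioning on the first split gives $m=\frac1d\sum_j\alpha_j$ and
$F_{k+2}(A)=\frac1d\sum_j\beta_j$. Put
\[
t_j=\frac{G_k(L_*)-\alpha_j}{G_k(L_*)-U_k(L_*)},\qquad
\hat t_j=\min\{1,\max\{0,t_j\}\}.
\]
By \eqref{eq:GU} we have $\sum_jt_j=1$. It follows that $\sum_j\hat t_j\ge1$, since
either some $\hat t_j$ equals $1$, or $\hat t_j\ge t_j$ for all $j$. Moreover,
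\[
\beta_j\le m-\hat t_j\,\big(m-U_{k+1}(L_*)\big).
\]
Indeed, for $t_j<0$ this is the first inequality in \eqref{eq:constraints}. For
$0\le t_j\le1$ the right side equals $\lambda_{L_*}(\alpha_j)=\Upsilon(\alpha_j)$, and
for $t_j>1$ it equals $U_{k+1}(L_*)\ge\Upsilon(\alpha_j)$; in both cases
\eqref{eq:onedir} applies. Since $m>U_{k+1}(L_*)$, averaging over $j$ yields
\[
F_{k+2}(A)\le q\,m+(1-q)\,U_{k+1}(L_*)=G_{k+2}(L_*)=\Theta_{k+1}(m).
\]
This completes the induction. Statement \eqref{eq:cross} follows because the maps
$\Theta_k$ are nondecreasing.

\medskip\noindent\emph{Step 4: sharpness.}
In \textsc{Lemma}~\ref{lem:walk} take $\theta_1=1-1/n$, $\theta_j=1/2$ for $j\ge2$,
and $\Lambda=\{\bv:v_1\le nL,\ v_j\le n\text{ for }j\ge2\}$. Divided by $n$, the
length of a step in direction $1$ converges in law to a standard exponential
variable. For fixed $k$, the other constraints hold with probability tending to one.
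Hence $\prob(\sW_k\in\Lambda)\to G_k(L)$.
\end{proof}

\subsection{The Optimal Variance Bound}

\begin{corollary}\label{cor:sharpvar}
Let the origin be a corner with $\mu\ge d$, and let $L=\mu/d-1$. Then
$\E\varphi(\sH)\le\E\varphi(\sT_L)$ for every convex $\varphi:\R\to\R$. In particular
\[
\Var(\sH)\le(2d-1)\mu-d^2.
\]
For every $d\ge1$ and $\mu\ge d$, there are corners in $\R^d$ whose heights have means
tending to $\mu$ and variances tending to this bound.
\end{corollary}

\begin{proof}
The number of nonzero summands needed to exceed $L$ is one plus a Poisson variable
of mean $L$. The waiting times for these summands are independent and geometric,
with mean $d$ and variance $d(d-1)$. Hence
\[
\E\sT_L=d(1+L)=\mu,\qquad \Var(\sT_L)=(1+L)d(d-1)+Ld^2=(2d-1)\mu-d^2.
\]
The differences $\delta_k=\prob(\sH>k)-\prob(\sT_L>k)$ therefore sum to zero, and
$\delta_0=0$. Since $\prob(\sT_L>k)=G_k(L)$, by \eqref{eq:cross} there is $k_0$ such
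that $\delta_k\ge0$ for $k<k_0$ and $\delta_k\le0$ for $k\ge k_0$. The sequence
$c_k=\varphi(k+1)-\varphi(k)$ is nondecreasing, so
\[
\E\varphi(\sH)-\E\varphi(\sT_L)=\sum_{k\ge0}(c_k-c_{k_0})\delta_k\le0.
\]
The heights in Step 4 above converge in law to $\sT_L$. By
\textsc{Theorem}~\ref{thm:ifra} their tails decay exponentially, uniformly along the
sequence, so their moments converge too.
\end{proof}

\begin{example}[The corner hypothesis is needed]\label{ex:interior}
For small $\rho>0$ let
\[
S=\{\zero,\ (\rho,1),\ (\rho,\rho),\ (\rho,\rho^2),\ (1,\rho^2),\
(-1,\rho^3),\ (-\rho,\rho^3)\}.
\]
A split in direction $1$ with value in $(0,\rho)$, followed by any split in direction
$2$, isolates the origin. Thus $\prob(\sH\le2)\ge\rho/8$.

With probability at least $1-2\rho$, a split discards only one value of the chosen
coordinate, and this value has maximal modulus in the current node. If at most three
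such splits discard $(\rho,\rho^2)$, then either they discard the values
$1,\rho,\rho^2$ in direction $2$, or they discard the values $1,-1,\rho$ in direction
$1$. In both cases $(-\rho,\rho^3)$ survives. Thus $\prob(\sH\le3)\le6\rho$.

On the other hand, $\prob(\Gamma_k>L)\sim d^{-k}L^{k-1}e^{-L}/(k-1)!$ as $L\to\infty$.
If $L$ is defined by $\prob(\Gamma_2>L)=\rho/8$, then $\prob(\Gamma_3>L)>6\rho$ for
small $\rho$, and \eqref{eq:cross} fails.
\end{example}

\section{The Limit Laws}\label{sec:limits}

We now describe the fluctuations of $\sH$ when $\mu$ is large compared with $d$.
Despite \textsc{Example}~\ref{ex:interior}, a Gaussian form of the isoperimetric
inequality holds at this scale for points in any position.

\begin{definition}
For $\sigma>0$, let $\Lip(\sigma)$ be the set of laws of the variables $\phi(\Z)$,
where $\phi$ is nondecreasing and $\sigma$-Lipschitz, and $\E\phi(\Z)=0$. Let $\cD_d$
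be the set of limits in law of $(\sH-\mu)/\sqrt\mu$ along sequences of data sets in
$\R^d$ with $\mu\to\infty$. Let $\cD_d^{\,c}$ be the subset obtained from corners.
\end{definition}

\subsection{The Gaussian Isoperimetric Constraint}

Let $I=\Phi'\circ\Phi^{-1}$ on $(0,1)$. Recall that $I(1-u)=I(u)$ and $II''=-1$.

\begin{proposition}\label{prop:bobkov}
Let $\psi:\R\to[\alpha,1-\alpha]$, with $\alpha>0$, be nondecreasing and of class
$C^2$, with $\psi'$ and $\psi''$ bounded. There is a constant $C$, depending only on
$\psi$, with the following property. For every $d$ and every data set in $\R^d$ with
$\mu\ge d$, the variable $\X=(\sH-\mu)/\sqrt{27d\mu}$ satisfies
\[
I\big(\E\psi(\X)\big)\le\E\sqrt{I(\psi(\X))^2+\psi'(\X)^2}+C\,(d/\mu)^{1/6}.
\]
\end{proposition}

\begin{proof}
The value of $C$ may change from line to line. Put $\varepsilon=(27d\mu)^{-1/2}$ and
$\eta=(d/\mu)^{1/6}\le1$, so that $d\varepsilon\le\eta^3$ and $1/\mu\le\eta^6$. Let
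$\E_t$ denote expectation given $\sA_0,\dots,\sA_t$, and consider the martingales
\[
\sM_t=\E_t\psi(\X),\qquad \sN_t=\E_t\psi'(\X),
\]
with increments $\Delta\sM=\sM_{t+1}-\sM_t$ and $\Delta\sN=\sN_{t+1}-\sN_t$.

\medskip\noindent\emph{Step 1: the increments.} We claim that
\begin{equation}\label{eq:incr}
\E_t\big(|\Delta\sM|+|\Delta\sN|\big)^3\le\frac{C\eta}\mu,\qquad
\E_t(\Delta\sM)^2\le\frac{\sN_t^2+C\eta}\mu.
\end{equation}
The increments vanish if $\sH\le t$, so assume $\sA_t=A\ne\{\zero\}$. Define
\[
u_t(B)=\E\psi\big(\varepsilon(t+\sH(B)-\mu)\big),\qquad
v_t(B)=\E\psi'\big(\varepsilon(t+\sH(B)-\mu)\big).
\]
Then $\sM_t=u_t(A)$ and $\sM_{t+1}=u_{t+1}(A')$, and likewise for $\sN$ and $v$. By the
coupling of \textsc{Lemma}~\ref{lem:couple}, $u_t$ is monotone, and for $B\subseteq A$
\begin{equation}\label{eq:lip}
|u_t(A)-u_t(B)|+|v_t(A)-v_t(B)|\le C\varepsilon\,\big(h(A)-h(B)\big).
\end{equation}
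Hence $|\Delta\sM|+|\Delta\sN|\le C\varepsilon(1+h(A)-h(A'))$. By
\textsc{Lemma}~\ref{lem:step} its third moment is at most
$C\varepsilon^3d^2\le C\eta^3/\mu$, which proves the first bound.

For the second bound, consider the monotone functions
\[
g=\varepsilon^{-1}u_{t+1}+\eta h,\qquad \tilde g=\max\{g,\ g(A)-d/\eta\}.
\]
For $B\ne\{\zero\}$ we have $\E u_{t+1}(B')=u_t(B)$. Taylor's formula then gives
\[
\cL g(B)=\varepsilon^{-1}\big(u_{t+1}(B)-u_t(B)\big)+\eta\le v_t(B)+C\eta\le C.
\]
Let $\{\zero\}\ne B\subseteq A$. If $g(B)\le g(A)-d/\eta$, then $\cL\tilde g(B)=0$.
Otherwise $\eta(h(A)-h(B))\le g(A)-g(B)<d/\eta$, and \eqref{eq:lip} gives
\[
\cL\tilde g(B)\le\cL g(B)\le v_t(A)+C\varepsilon d/\eta^2+C\eta\le\sN_t+C\eta.
\]
Put $\sD=g(A)-g(A')$, so that $\tilde g(A)-\tilde g(A')=\min\{\sD,d/\eta\}$. Applying
\textsc{Lemma}~\ref{lem:step} to $\tilde g$ and to $g$, we find
\[
\E_t\sD^2\le\E_t\min\{\sD,d/\eta\}^2+\frac\eta d\,\E_t\sD^3
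\le27d\,(\sN_t+C\eta)^2+Cd\eta.
\]
Since $0\le u_{t+1}(A)-u_{t+1}(A')\le\varepsilon\sD$, the conditional variance of
$\sM_{t+1}$ is at most $\varepsilon^2\E_t\sD^2$. This proves \eqref{eq:incr}.

\medskip\noindent\emph{Step 2: an approximate submartingale.}
Following \cite{CHL,BM}, let $\Psi(s,m,n)=\sqrt{I(m)^2+sn^2}$. This function is smooth
and bounded away from zero on $[0,2]\times[\alpha,1-\alpha]\times[0,\sup\psi']$, and
$\partial_s\Psi=n^2/(2\Psi)$. By $II''=-1$ and the Cauchy--Schwarz inequality,
\[
\Psi\,\big(\Psi_{mm}x^2+2\Psi_{mn}xy+\Psi_{nn}y^2\big)
=(I'^2-1)x^2+sy^2-\frac{(II'x+sny)^2}{\Psi^2}\ge-x^2.
\]
Put $\Y_t=\Psi(t/\mu,\sM_t,\sN_t)$ for $t\le T=\lfloor(1+\eta)\mu\rfloor$, and expand
$\Y_{t+1}$ to second order. The terms linear in $(\Delta\sM,\Delta\sN)$ have conditional
mean zero, so \eqref{eq:incr} gives
\[
\E_t\Y_{t+1}-\Y_t\ge\frac{\sN_t^2/\mu-\E_t(\Delta\sM)^2}{2\Y_t}-\frac{C\eta}\mu
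\ge-\frac{C\eta}\mu.
\]
Summing over $t<T$, we obtain $I(\E\psi(\X))=\Y_0\le\E\Y_T+C\eta$. On the event
$\{\sH\le T\}$ we have $\sM_T=\psi(\X)$ and $\sN_T=\psi'(\X)$, hence
$\Y_T\le\Psi(1,\psi(\X),\psi'(\X))+C\eta$. By \textsc{Corollary}~\ref{cor:var} and
Chebyshev's inequality, the complementary event has probability at most $27\eta^4$.
As $\Y_T$ is bounded, the result follows.
\end{proof}

\begin{theorem}\label{thm:nec}
Consider a sequence of data sets, of possibly varying dimension $d$, with
$\mu/d\to\infty$. Let $\sigma^2=27d$ or, if the origin is always a corner,
$\sigma^2=2d-1$. If $(\sH-\mu)/(\sigma\sqrt\mu)\Rightarrow\X$, then the law of $\X$
belongs to $\Lip(1)$.
\end{theorem}

\begin{proof}
The normalized heights are centered and bounded in $L^2$ by
\textsc{Corollary}~\ref{cor:var}, so $\E\X=0$. Let $Q$ be the distribution function of
$\X$. It suffices to prove that, for continuity points $x<y$ with $0<Q(x)<1$,
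\begin{equation}\label{eq:disp}
Q(y)\ge\Phi\big(\Phi^{-1}(Q(x))+y-x\big).
\end{equation}
Indeed, $\X$ has the law of $\phi(\Z)$, where $\phi(z)=\inf\{x:Q(x)\ge\Phi(z)\}$. If
$\phi(z)<x<y<\phi(z')$, then $\Phi(z)\le Q(x)\le Q(y)<\Phi(z')$, and \eqref{eq:disp}
gives $y-x\le z'-z$. Thus $\phi$ is $1$-Lipschitz.

\medskip\noindent\emph{Corners.} Take $z<\Phi^{-1}(Q(x))$ and set
\[
k=\lfloor\mu+x\sigma\sqrt\mu\rfloor,\qquad n=\lfloor\mu+y\sigma\sqrt\mu\rfloor,\qquad
dL=\mu+(x-z)\sigma\sqrt\mu.
\]
These quantities are asymptotic to $\mu$. The variables $d\xi_i$ have mean $1$, variance
$\sigma^2$ and third moment $6d^2$, so Lyapunov's central limit theorem applies when
$\mu/d\to\infty$. It gives $1-G_k(L)\to\Phi(z)$ and $1-G_n(L)\to\Phi(z+y-x)$. Since
$\prob(\sH\le k)\to Q(x)>\Phi(z)$, the hypothesis of \eqref{eq:cross} eventually holds.
Hence $Q(y)\ge\Phi(z+y-x)$, and we let $z$ increase to $\Phi^{-1}(Q(x))$.

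\medskip\noindent\emph{Arbitrary points.} The limit $\X$ satisfies the inequality of
\textsc{Proposition}~\ref{prop:bobkov} without the error term. Fix $\delta>0$ and
$x\in\R$, and let $\psi(u)=\Phi((u-x)/\delta)$. Applying the inequality to
$\alpha+(1-2\alpha)\psi$ and letting $\alpha\to0$, we see that it holds for $\psi$. Let
$Q_\delta(x)=\E\Phi((x-\X)/\delta)$. Then $\E\psi(\X)=1-Q_\delta(x)$,
$\E\psi'(\X)=Q_\delta'(x)$ and $I(\psi)=\delta\psi'$. The inequality becomes
\[
I(Q_\delta)\le\sqrt{1+\delta^2}\;Q_\delta',\qquad\text{that is,}\qquad
(\Phi^{-1}\circ Q_\delta)'\ge(1+\delta^2)^{-1/2}.
\]
Integrating from $x$ to $y$ and letting $\delta\to0$ gives \eqref{eq:disp}.
\end{proof}

\subsection{The Realization of the Limit Laws}

For the converse we use one direction as a source of Gaussian noise and the remaining
directions as a clock. The boundary of the lower set $\Lambda$ encodes the function
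$\phi$.

\begin{theorem}\label{thm:suff}
Let $d\ge2$ be fixed.
\begin{enumerate}[(i)]
\item $\Lip(\sqrt{d-1})\subseteq\cD_d^{\,c}$.
\item Every law in $\Lip(\sqrt{2d-1})$ is within quadratic Wasserstein distance
$(d-1)^{-1/2}$ of a law in $\cD_d^{\,c}$. The centered normal law of variance $2d-1$
belongs to $\cD_d^{\,c}$.
\item Let $Q$ be any distribution function on $\R$, and let $s_n\to\infty$ with
$s_n=o(\sqrt n)$. There are corners in $\R^d$ whose heights satisfy
$(\sH_n-n)/s_n\Rightarrow Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be nondecreasing and $1$-Lipschitz, and put $\Xi(x,y)=y+f(x-y)$. This function
is nondecreasing and $1$-Lipschitz in each variable, and $\Xi(x-u,y-u)=\Xi(x,y)-u$. For
large $n$ we apply \textsc{Lemma}~\ref{lem:walk} to
\[
\Lambda=\Big\{\bv:\ a(\bv)\le2n,\quad c(\bv)\le2n,\quad
\Xi\Big(\frac{n-a(\bv)}{\sqrt n},\frac{n-c(\bv)}{\sqrt n}\Big)>0\Big\},
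\]
with $\theta_2=\dots=\theta_d=n^{-2}$ and one of the following choices:
\begin{align*}
\text{(i)}\quad&\theta_1=n^{-2},& a(\bv)&=dv_1,& c(\bv)&=|\bv|;\\
\text{(ii)}\quad&\theta_1=1-1/n,& a(\bv)&=dv_1/n,& c(\bv)&=\tfrac d{d-1}(v_2+\dots+v_d).
\end{align*}
In both cases $\Lambda$ is a finite lower set, and it contains $\zero$ for large $n$.

Replacing the steps in the directions with $\theta_j=n^{-2}$ by unit steps changes the
walk up to time $2n$ with probability at most $2/n$. After this replacement, the
increments of $(a(\sW_k),c(\sW_k))$ have mean $(1,1)$, bounded third moments and a
convergent covariance matrix. Let $(\Y_1,\Y_2)$ be a centered Gaussian vector with the
limiting covariance. Its variances are $d-1$ and $0$ in case (i), and they are $2d-1$
and $1/(d-1)$ in case (ii). For $k=\lfloor n+x\sqrt n\rfloor$, the central limit theorem
gives
\[
\Big(\frac{n-a(\sW_k)}{\sqrt n},\frac{n-c(\sW_k)}{\sqrt n}\Big)
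\Rightarrow(\Y_1-x,\Y_2-x).
\]
With $\X=\Xi(\Y_1,\Y_2)$, it follows that $\prob(\sH>k)\to\prob(\X>x)$ whenever
$\prob(\X=x)=0$. Thus $(\sH-n)/\sqrt n\Rightarrow\X$.

By \textsc{Corollary}~\ref{cor:var}, $\prob(\sH<\mu/2)\le108d/\mu$, which forces
$\mu=O(n)$. The variables $(\sH-n)/\sqrt n$ are then tight with bounded variances, hence
bounded in $L^2$, and their means converge to $\E\X$. Consequently
\[
(\sH-\mu)/\sqrt\mu\Rightarrow\X-\E\X.
\]
In case (i), $\X=f(\Y_1)$, which proves (i). In case (ii), $|\X-f(\Y_1)|\le|\Y_2|$, and
centering does not increase the $L^2$ norm. This proves the first assertion of (ii). The
second is the case $f(x)=x$, for which $\X=\Y_1$.

For (iii), take all $\theta_j=n^{-2}$ and
\[
\Lambda=\Big\{\bv:\ |\bv|\le2n,\quad
\Phi\Big(\frac{n-dv_1}{\sqrt{(d-1)n}}\Big)>Q\Big(\frac{|\bv|-n}{s_n}\Big)\Big\}.
\]
This is again a finite lower set, containing $\zero$ for large $n$. Let $x$ be a
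continuity point of $Q$, let $k=\lfloor n+xs_n\rfloor$, and substitute $\bv=\sW_k$ in the
last inequality. Its left side converges in law to a uniform variable on $(0,1)$, and
its right side converges in probability to $Q(x)$. Hence $\prob(\sH>k)\to1-Q(x)$.
\end{proof}

\begin{corollary}[Classification of the limit laws]\label{cor:class}
\leavevmode
\begin{enumerate}[(i)]
\item For every $d\ge2$,
\[
\Lip(\sqrt{d-1})\subseteq\cD_d\subseteq\Lip(\sqrt{27d}).
\]
Hence a centered law belongs to $\cD_d$ after some change of scale if and only if it is
the image of the normal law under a nondecreasing Lipschitz map.
\item The limits in law of $(\sH-\mu)/\sqrt{(2d-1)\mu}$, over all sequences of corners in
arbitrary dimensions with $\mu/d\to\infty$, are exactly the elements of $\Lip(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines \textsc{Theorems}~\ref{thm:nec} and \ref{thm:suff}(i). In (ii), one
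inclusion is \textsc{Theorem}~\ref{thm:nec}. For the other,
\textsc{Theorem}~\ref{thm:suff}(ii) shows that a given law of $\Lip(1)$ is within
Wasserstein distance $((d-1)(2d-1))^{-1/2}$ of a limit obtained in dimension $d$. Let
$d\to\infty$ along a diagonal sequence with $\mu\ge d^2$.
\end{proof}

\begin{example}
Already in the plane, the limit of $(\sH-\mu)/\sqrt\mu$ can be uniform on $[-1,1]$, by
taking $\phi=2\Phi-1$. It can have an atom of mass $1/2$, by taking
$\phi(z)=\max\{z,0\}-(2\pi)^{-1/2}$. In no fixed dimension can it have disconnected
support, or be a centered exponential law.
\end{example}

\section{The 1D Setting}\label{sec:1d}

For comparison we record the situation on the line. It follows from the classical
representation by exponential priorities, see \cite{SA,JST}, and we claim no novelty
for it.

\begin{proposition}\label{prop:1d}
If $d=1$, then $\sH$ is a sum of independent Bernoulli variables. Consequently every law
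in $\cD_1$ is normal, with variance in $[0,1]$.
\end{proposition}

\begin{proof}
Give each gap between consecutive data points an independent exponential clock, with
rate equal to its length. Splitting each node at its earliest gap produces an iTree.
Number the gaps on one side of the origin outwards. The $i$-th gap is split on the path
of the origin exactly when its clock precedes those of the first $i-1$ gaps. The minimum
of independent exponential variables is independent of their relative order, so these
events are independent. The two sides use different clocks.

It follows that $\Var(\sH)\le\mu$. Along a subsequence, $\Var(\sH)/\mu$ converges to some
$s^2\in[0,1]$. If $s=0$ the limit law is degenerate, and otherwise Lindeberg's theorem
applies.
\end{proof}

\begin{remark}
In \cite[Section 3.2]{MRR} a similar independence is used for the heights of the
\emph{gaps}, rather than the points, and there it does not hold. With three equal gaps,
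each outer gap is an ancestor of the middle one with probability $1/2$, while both are
with probability $1/3$. None of our arguments relies on that statement.
\end{remark}

\section{Conclusions and Final Discussion}\label{sec:end}

The results can be summarized as follows.
\begin{enumerate}[(i)]
\item For corners there is an \textbf{exact extremal law} in every dimension
(\textsc{Theorem}~\ref{thm:iso}). It gives the optimal variance bound
$(2d-1)\mu-d^2$ for $\mu\ge d$, and the bound $27d\mu$ holds for all points. These bounds
supply the multidimensional variance needed in the rule of \cite{MRR} for the number of
trees.

\item The \textbf{normality} of the height in one tree is peculiar to the line
(\textsc{Proposition}~\ref{prop:1d}). From dimension two on, Gaussian isoperimetry is the
only restriction on the shape of the fluctuations at scale $\sqrt\mu$
(\textsc{Corollary}~\ref{cor:class}), and at smaller diverging scales there is no
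restriction at all (\textsc{Theorem}~\ref{thm:suff}). This does not affect the central
limit theorem for the average of many trees on a fixed data set.

\item The only \textbf{dimension-free} restriction is the IFRA property
(\textsc{Theorem}~\ref{thm:ifra}). It bounds optimally the part of the mean that lies
beyond a height limit (\textsc{Corollary}~\ref{cor:limit}).
\end{enumerate}
Two questions remain for future work.
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item We do not know the extremal laws for points that are not corners, and the constant
$27$ is not optimal. \textsc{Example}~\ref{ex:interior} shows that a different comparison
family would be needed. For fixed $d\ge2$, the set $\cD_d$ is determined here only up to
scale.

\item The data sets of \textsc{Lemma}~\ref{lem:walk} spread over many scales. It would be
of interest to know which of the non-Gaussian limits occur for independent samples from
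a fixed distribution, and how subsampling modifies them.
\end{enumerate}

\end{document}
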